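\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,xspace,hyperref}

\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\srfw}{\textsc{Srfw}\xspace}
\newcommand{\spiderfw}{\textsc{Spider-Rfw}\xspace}
\newcommand{\cheb}{\textsc{Cheb-Rfw}\xspace}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\numberwithin{equation}{section}

\title{Optimal stochastic Frank--Wolfe on Riemannian manifolds\\ for every order of smoothness}
\author{Claude}
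\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider nonconvex stochastic optimization over a geodesically convex set, where each random sample yields one gradient at one feasible point. Weber and Sra reach a Frank--Wolfe gap of $\epsilon$ with $O(\epsilon^{-4})$ such gradients. Their faster $O(\epsilon^{-3})$ method needs smooth samples and evaluates samples at pairs of points. We give a projection-free method that needs neither. It uses $O(\epsilon^{-3-1/p})$ gradients if the expected objective has a Lipschitz $p$-th derivative, and $O(\epsilon^{-3}\log^2(1/\epsilon))$ if the problem is analytic, with $O(\epsilon^{-2})$ linear oracle calls. For geodesically convex objectives, it uses $O(\epsilon^{-2-1/p})$ gradients and $O(\epsilon^{-1})$ linear oracle calls. The bounds involve neither the dimension nor the curvature. Matching lower bounds show that, among such guarantees, the exponents $3+1/p$ and $2+1/p$ are optimal for every $p$.
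\end{abstract}

\section{Introduction}
Let $\Xc$ be a compact, geodesically convex subset of a Riemannian manifold $\Mc$. We consider
\begin{equation}\label{eq:prob}
\min_{x\in\Xc}\ \Phi(x):=\E_\xi[\phi(x,\xi)],
\end{equation}
including the finite-sum case $\Phi=\frac1m\sum_{i=1}^m\phi_i$. The objective may be nonconvex, so the aim is a point with a small \emph{Frank--Wolfe gap}
\[
\Gc(x):=\max_{y\in\Xc}\ \ip{-\grad\Phi(x)}{\Exp_x^{-1}(y)} .
\]

Weber and Sra~\cite{WS} introduced stochastic Frank--Wolfe methods for \eqref{eq:prob}. Their stochastic first-order oracle (SFO) draws a new sample at every call. With it, their method \srfw attains $\E\Gc\le\epsilon$ after $O(\epsilon^{-4})$ calls \cite[Theorem~3.3, Corollary~3.7]{WS}. Their method \spiderfw needs only $O(\epsilon^{-3})$ samples \cite[Theorem~3.16, Corollary~3.17]{WS}, but it requires more: the samples must have Lipschitz gradients, and the same sample must be evaluated at two points. The second requirement fails, for instance, when gradients come from physical measurements.

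We show that smoothness of the \emph{expectation} can replace both requirements. A Frank--Wolfe step covers only a small part of the geodesic towards the point returned by the linear oracle. The rest of that geodesic is also feasible. We sample gradients on it and interpolate them, which predicts the change of the gradient over the step. The prediction takes place on a single geodesic, so curvature never enters.

\subsection{Summary of main contributions}
\begin{itemize}
\item We introduce \cheb (Algorithm~\ref{alg}). If $\Phi$ has a Lipschitz $p$-th derivative, it needs $O(\epsilon^{-3-1/p})$ SFO calls and $O(\epsilon^{-2})$ linear oracle calls (Theorem~\ref{thm:main}, Corollary~\ref{cor:rates}). The case $p=1$ is the rate of \srfw, and every $p\ge2$ improves on it. For analytic problems we reach the rate of \spiderfw up to a factor $\log^2(1/\epsilon)$.
\item At the cost of logarithmic factors, neither $p$ nor the higher-order constants have to be known. A single algorithm therefore uses $\epsilon^{-3-o(1)}$ calls on every $C^\infty$ objective (Corollary~\ref{cor:adapt}).
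\item For geodesically convex objectives we need $O(\epsilon^{-2-1/p})$ SFO calls (Corollary~\ref{cor:convex}). For finite sums we need $O(m^{1/2+1/(2p)}\epsilon^{-2})$ component gradients, without assuming that these are Lipschitz (Corollary~\ref{cor:sum}).
\item We prove that the exponents $3+1/p$ and $2+1/p$ are optimal among bounds that are free of dimension and curvature (Theorems~\ref{thm:lower} and~\ref{thm:lowerconvex}). The first lower bound holds even for smooth samples with bounded gradients. In particular, some hypothesis beyond those of \srfw is necessary to improve its exponent.
\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{lcccc}
\toprule
& \srfw & \spiderfw & \cheb & \cheb\\
& \cite{WS} & \cite{WS} & order $p$ & analytic\\
\midrule
Points per sample & 1 & 2 & 1 & 1\\
Needs smooth samples & no & yes & no & no\\
SFO, nonconvex & $\epsilon^{-4}$ & $\epsilon^{-3}$ & $\epsilon^{-3-1/p}$ & $\epsilon^{-3}\log^2\frac1\epsilon$\\
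RLO, nonconvex & $\epsilon^{-2}$ & $\epsilon^{-2}$ & $\epsilon^{-2}$ & $\epsilon^{-2}$\\
SFO, g-convex & $\epsilon^{-4}$ & $\epsilon^{-3}$ & $\epsilon^{-2-1/p}$ & $\epsilon^{-2}\log^2\frac1\epsilon$\\
RLO, g-convex & $\epsilon^{-2}$ & $\epsilon^{-2}$ & $\epsilon^{-1}$ & $\epsilon^{-1}$\\
\bottomrule
\end{tabular}
\caption{Orders of the bounds in \cite{WS} and in this paper. The oracles are defined in Section~\ref{sec:oracles}.}
\end{table}

\subsection{Related work}
Euclidean nonconvex Frank--Wolfe was analyzed in~\cite{LJ}, and its stochastic version in~\cite{Reddi}. Momentum estimates of the gradient were used in~\cite{MHK}. The rate $O(\epsilon^{-3})$ was obtained in~\cite{YSC,Shen,Hassani,OneSample} from same-sample gradient differences or stochastic Hessians; see~\cite{Yuan} for a recent adaptive method. Without such information, the best dimension-free bound we know for general convex constraints and feasible queries is $O(\epsilon^{-4})$. The same exponent appears in recent work on smooth composite problems~\cite{LTY}.

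The closest work concerns unconstrained Euclidean problems. Implicit gradient transport~\cite{Arnold} corrects a momentum estimate by sampling at an extrapolated point. Cutkosky and Mehta~\cite{CM} used it to obtain $O(\epsilon^{-7/2})$ for Lipschitz Hessians; see also~\cite{CMO,PJM}, and~\cite{Kovalev} for steps over norm balls. He~\cite{He} used several extrapolations to obtain $\widetilde O(\epsilon^{-3-1/p})$. The idea of cancelling the bias of momentum by sampling ahead, and the unconstrained exponent, are due to these authors. We add a version that stays feasible, works on any manifold, and keeps the number of linear oracle calls at $O(\epsilon^{-2})$. Chebyshev nodes make its constants polynomial in $p$, which yields the analytic and adaptive results. To our knowledge, the nonconvex guarantees with feasible queries are new already for $\Mc=\R^d$.

Our nonconvex lower bound uses the chain principle of~\cite{CDHS,ACD}. Hiding a dense direction behind a weak signal is in the spirit of~\cite{PTJ}. We need a new chain to accommodate smooth, bounded samples, and a warped product to keep the diameter bounded. Our geodesically convex lower bound exploits hyperbolic volume growth, following~\cite{HM,CB}.

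\section{Background and Notation}
\subsection{Riemannian manifolds}
We assume that any $x,y\in\Xc$ are joined by a unique minimizing geodesic $\gamma:[0,1]\to\Mc$, and that it lies in $\Xc$. Its initial velocity is $\Exp_x^{-1}(y)$. Parallel transport along it is a linear isometry, denoted by $\Gamma_x^y$. Throughout, $D\ge\operatorname{diam}\Xc$, $\Phi^*=\min_\Xc\Phi$, and $\Delta\ge\Phi(x_0)-\Phi^*$ for the starting point $x_0$. A \emph{Hadamard manifold} is complete, simply connected and nonpositively curved. In such a manifold, every geodesic is the unique minimizing geodesic between its endpoints.

\subsection{Gradients, smoothness and convexity}
For a minimizing geodesic $\gamma:[0,1]\to\Xc$ of length $\ell$, put
\[
G_\gamma(t):=\Gamma_{\gamma(t)}^{\gamma(0)}\grad\Phi(\gamma(t))\in T_{\gamma(0)}\Mc .
\]
For an integer $q\ge1$, let $L_q\in[0,\infty]$ be such that the derivative $G_\gamma^{(q-1)}$ exists and is $L_q\ell^q$-Lipschitz for all these geodesics. The value $L_q=\infty$ imposes no condition. We always assume that $L:=L_1$ is finite, which is the usual $L$-smoothness on $\Xc$.

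If $\Phi$ is $C^{q+1}$ near $\Xc$, one may take $L_q=\max_\Xc\norm{\nabla^{q+1}\Phi}$, where $\nabla$ is the covariant derivative and tensors carry the operator norm. We call the problem \emph{analytic} if there are $A,R>0$ with
\begin{equation}\label{eq:analytic}
L_q\le A\,q!\,R^{-q}\qquad\text{for all }q\ge1 .
\end{equation}
By compactness and Cauchy's estimates, this holds when $\Phi$ and the metric are real-analytic near~$\Xc$.

The function $\Phi$ is \emph{geodesically convex} (g-convex) if it is convex along the geodesics above. In that case $\Phi(x)-\Phi^*\le\Gc(x)$.

\subsection{Oracle models}\label{sec:oracles}
We use the oracles of~\cite{WS}, with all queries restricted to $\Xc$.
\begin{enumerate}
\item \emph{SFO.} Given $x\in\Xc$, it draws a fresh sample $\xi$ and returns $\phi(x,\xi)$ and $\grad\phi(x,\xi)$. The gradient is unbiased, and $\E\norm{\grad\phi(x,\xi)-\grad\Phi(x)}^2\le\sigma^2$. This follows from the bound on the sample gradients assumed in~\cite{WS}.
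\item \emph{IFO} (incremental first-order oracle). For a finite sum, it returns $\phi_i(x)$ and $\grad\phi_i(x)$ for a chosen pair $(i,x)$. A uniformly random index gives an SFO.
\item \emph{RLO} (Riemannian linear oracle). Given $x\in\Xc$ and $g\in T_x\Mc$, it returns a minimizer of $\ip{g}{\Exp_x^{-1}(y)}$ over $y\in\Xc$.
\end{enumerate}
Bounds written only in terms of $\epsilon$ and $m$ treat $D$, $\Delta$, $\sigma$ and the smoothness parameters as constants.

\section{Algorithms}
\subsection{Frank--Wolfe with interpolation along geodesics}
Fix a number of nodes $p\ge1$, a window $h\in(0,1]$ and a step size $0<\eta\le h/p^2$. The nodes are
\[
t_i=\frac h2\Bigl(1-\cos\frac{i\pi}{p-1}\Bigr),\qquad i=0,\dots,p-1,
\]
with the single node $t_0=0$ if $p=1$. Let $\ell_0,\dots,\ell_{p-1}$ be their Lagrange polynomials, and define
\begin{equation}\label{eq:weights}
\beta=\frac{p^2\eta}{h}\le1,\qquad c_i=\ell_i(\eta)-(1-\beta)\ell_i(0),\qquad
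\tau=\min_{1\le q\le p}\frac{L_q(Dh)^q}{q!}.
\end{equation}
For example, $p=2$ gives $c_0=3\beta/4$ and $c_1=\beta/4$.

\begin{algorithm}[ht]
\caption{Riemannian Frank--Wolfe with Chebyshev interpolation (\cheb)}\label{alg}
\begin{algorithmic}[1]
\State Input: $x_0\in\Xc$, parameters $p,h,\eta$, and integers $B,K\ge1$.
\State $g_0\gets$ the average of $B$ stochastic gradients at $x_0$.
\For{$k=0,\dots,K-1$}
\State $y_k\gets\argmin_{y\in\Xc}\ip{g_k}{\Exp_{x_k}^{-1}(y)}$.
\State $x_{k+1}\gets\gamma_k(\eta)$, where $\gamma_k$ is the geodesic from $x_k$ to $y_k$.
\State For each $i$ with $c_i\ne0$: $\hat g_i\gets$ the average of $\lceil3B|c_i|\rceil$ stochastic gradients at $\gamma_k(t_i)$.
\State $g_{k+1}\gets\Gamma_{x_k}^{x_{k+1}}\bigl((1-\beta)g_k+\sum_ic_i\,\Gamma_{\gamma_k(t_i)}^{x_k}\hat g_i\bigr)$.
\EndFor
\State Return a uniformly random point $\hat x$ among $x_0,\dots,x_{K-1}$.
\end{algorithmic}
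\end{algorithm}

All queries lie in $\Xc$, and each sample is used once. We begin with the weights.

\begin{lem}[Size and bias of the weights]\label{lem:weights}
We have $\sum_i|c_i|\le3\beta$. Moreover, for every minimizing geodesic $\gamma$ in $\Xc$,
\[
\Bigl\|(1-\beta)G_\gamma(0)+\sum\nolimits_ic_iG_\gamma(t_i)-G_\gamma(\eta)\Bigr\|\le4\beta\tau .
\]
\end{lem}

\noindent The proof uses the following theorem of Duffin and Schaeffer~\cite{DS}. If a real polynomial $Q$ of degree at most $n\ge1$ satisfies $|Q(\cos(i\pi/n))|\le1$ for $i=0,\dots,n$, then $|Q'|\le n^2$ on $[-1,1]$.

\begin{proof}
Let $Q=\sum_i\operatorname{sgn}(\ell_i(\eta)-\ell_i(0))\,\ell_i$. Then $|Q|\le1$ at the nodes. Rescaling the theorem gives $|Q'|\le2(p-1)^2/h$ on $[0,h]$, and this is trivial for $p=1$. Hence
\[
\sum\nolimits_i|\ell_i(\eta)-\ell_i(0)|=Q(\eta)-Q(0)\le2\beta .
\]
Since $0$ is a node, $\sum_i|\ell_i(0)|=1$. The first claim follows.

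The expression in the second claim is linear in $G_\gamma$ and vanishes on polynomials of degree less than $p$. Let $q$ attain the minimum in \eqref{eq:weights}. We may replace $G_\gamma$ by the remainder $\rho$ of its Taylor expansion of degree $q-1$ at $0$. This remainder satisfies $\norm{\rho(t)}\le\tau(t/h)^q$. Thus $\rho(0)=0$, $\norm{\rho(t_i)}\le\tau$ and $\norm{\rho(\eta)}\le\beta\tau$. Now apply the first claim.
\end{proof}

\begin{lem}[Accuracy of the gradient estimate]\label{lem:est}
For every $k$,
\[
\E\norm{g_k-\grad\Phi(x_k)}\le\sigma/\sqrt B+4\tau .
\]
Each iteration makes at most $9\beta B+p$ SFO calls.
\end{lem}
\begin{proof}
Write $G=G_{\gamma_k}$ and
\[
\zeta_k=\sum\nolimits_ic_i\bigl(\Gamma_{\gamma_k(t_i)}^{x_k}\hat g_i-G(t_i)\bigr),\qquad
b_k=(1-\beta)G(0)+\sum\nolimits_ic_iG(t_i)-G(\eta).
\]
The geodesic $\gamma_k$ is fixed before the samples of iteration $k$ are drawn. Given the past, $\zeta_k$ therefore has mean zero and second moment at most
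\[
\sum_{c_i\ne0}\frac{c_i^2\sigma^2}{3B|c_i|}\le\frac{\beta\sigma^2}{B}.
\]
Also, $\norm{b_k}\le4\beta\tau$ by Lemma~\ref{lem:weights}.

Because $\grad\Phi(x_{k+1})=\Gamma_{x_k}^{x_{k+1}}G(\eta)$, the error splits as $g_k-\grad\Phi(x_k)=e_k'+e_k''$. Here $e_0'$ is the initial error, $e_0''=0$, and
\[
e_{k+1}'=\Gamma_{x_k}^{x_{k+1}}\bigl((1-\beta)e_k'+\zeta_k\bigr),\qquad
e_{k+1}''=\Gamma_{x_k}^{x_{k+1}}\bigl((1-\beta)e_k''+b_k\bigr).
\]
Transport preserves norms, so
\begin{equation}\label{eq:rec}
\E\norm{e_{k+1}'}^2\le(1-\beta)\E\norm{e_k'}^2+\frac{\beta\sigma^2}{B},\qquad
\norm{e_{k+1}''}\le(1-\beta)\norm{e_k''}+4\beta\tau .
\end{equation}
By induction, $\E\norm{e_k'}^2\le\sigma^2/B$ and $\norm{e_k''}\le4\tau$. Finally, $\sum_i\lceil3B|c_i|\rceil\le9\beta B+p$.
\end{proof}

\noindent We can now state the main result.

\begin{theorem}[Convergence of \cheb]\label{thm:main}
Let $0<\epsilon\le\Delta$, and let $p$ and $h$ satisfy
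\begin{equation}\label{eq:adm}
\tau\le\frac{\epsilon}{32D}.
\end{equation}
Choose
\[
\eta=\min\Bigl\{\frac h{p^2},\frac{\epsilon}{2LD^2}\Bigr\},\qquad
B=\max\Bigl\{1,\Bigl\lceil\frac{64\sigma^2D^2}{\epsilon^2}\Bigr\rceil\Bigr\},\qquad
K=\Bigl\lceil\frac{4\Delta}{\eta\epsilon}\Bigr\rceil .
\]
Then $\E\Gc(\hat x)\le\epsilon$. The numbers of oracle calls satisfy
\[
\mathrm{RLO}=K\le\frac{5\Delta}{\epsilon}\max\Bigl\{\frac{p^2}h,\frac{2LD^2}\epsilon\Bigr\},\qquad
\mathrm{SFO}\le46\,\frac{p^2}{h}\,\frac{\Delta}{\epsilon}\,B+pK .
\]
\end{theorem}
\begin{proof}
Put $e_k=g_k-\grad\Phi(x_k)$. Lemma~\ref{lem:est} gives $\E\norm{e_k}\le\epsilon/(4D)$. Replacing $g_k$ by $\grad\Phi(x_k)$ changes the objective of the RLO by at most $D\norm{e_k}$ at each point of $\Xc$. Therefore
\[
\ip{\grad\Phi(x_k)}{\Exp_{x_k}^{-1}(y_k)}\le-\Gc(x_k)+2D\norm{e_k}.
\]
We have $\frac d{dt}\Phi(\gamma_k(t))=\ip{G_{\gamma_k}(t)}{\Exp_{x_k}^{-1}(y_k)}$, and $G_{\gamma_k}$ is $LD$-Lipschitz. Integration gives
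\[
\Phi(x_{k+1})\le\Phi(x_k)-\eta\Gc(x_k)+2\eta D\norm{e_k}+\tfrac12LD^2\eta^2 .
\]
Taking expectations,
\begin{equation}\label{eq:descent}
\E\Phi(x_{k+1})\le\E\Phi(x_k)-\eta\,\E\Gc(x_k)+\tfrac34\eta\epsilon .
\end{equation}
Summing over $k$ yields $\E\Gc(\hat x)\le\Delta/(\eta K)+\frac34\epsilon\le\epsilon$.

Since $\eta\epsilon\le\Delta$, we have $K\le5\Delta/(\eta\epsilon)$, and hence $\beta K\le5p^2\Delta/(h\epsilon)$. By Lemma~\ref{lem:est}, there are at most $B+K(9\beta B+p)$ SFO calls. This gives the stated counts.
\end{proof}

\begin{cor}\label{cor:rates}
\cheb attains $\E\Gc(\hat x)\le\epsilon$ with $O(\epsilon^{-2})$ RLO calls and
\begin{enumerate}
\item[(i)] $O(\epsilon^{-3-1/p})$ SFO calls, if $L_p<\infty$ for a fixed $p$;
\item[(ii)] $O(\epsilon^{-3}\log^2(1/\epsilon))$ SFO calls, if \eqref{eq:analytic} holds.
\end{enumerate}
\end{cor}
\begin{proof}
For (i), take $h=\min\{1,(p!\,\epsilon/(32L_pD^{p+1}))^{1/p}\}$. For (ii), take $h=\min\{1,R/(eD)\}$ and $p=\max\{1,\lceil\log(32AD/\epsilon)\rceil\}$, so that $\tau\le Ae^{-p}$. In both cases \eqref{eq:adm} holds, and Theorem~\ref{thm:main} applies.
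\end{proof}

\noindent Since $(p!)^{1/p}\ge p/e$, the leading term in (i) is an absolute constant times $p\,\sigma^2\Delta L_p^{1/p}(D/\epsilon)^{3+1/p}$.

For g-convex objectives, restarts save a factor $1/\epsilon$ in both counts.

\begin{cor}\label{cor:convex}
Let $\Phi$ be g-convex. A restarted \cheb attains $\E\Phi(\hat x)-\Phi^*\le\epsilon$ with $O(\epsilon^{-1})$ RLO calls. It uses $O(\epsilon^{-2-1/p})$ SFO calls if $L_p<\infty$, and $O(\epsilon^{-2}\log^2(1/\epsilon))$ if \eqref{eq:analytic} holds.
\end{cor}
\begin{proof}
A stage with target $\epsilon'$ uses the parameters of Theorem~\ref{thm:main} and Corollary~\ref{cor:rates} for accuracy $\epsilon'$, except that $K=\lceil2/\eta\rceil$. It returns its last iterate. Put $a_k=\E\Phi(x_k)-\Phi^*$. By \eqref{eq:descent} and g-convexity,
\[
a_{k+1}-\tfrac34\epsilon'\le(1-\eta)\bigl(a_k-\tfrac34\epsilon'\bigr).
\]
So $a_0\le2\epsilon'$ implies $a_K\le(\frac34+\frac54e^{-2})\epsilon'\le\epsilon'$. The stage makes $K\le3/\eta$ RLO calls and at most $28(p^2/h)B+pK$ SFO calls. Run stages with $\epsilon'=2^j\epsilon$ for $j=\lfloor\log_2(\Delta/\epsilon)\rfloor,\dots,0$, and sum the geometric series of costs.
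\end{proof}

\subsection{Adapting to unknown smoothness}
The definition of $\tau$ takes the best order $q\le p$. We can therefore fix a large $p$ and search only over $h$.

\begin{cor}\label{cor:adapt}
There is an algorithm with inputs $x_0,L,\sigma,D,\Delta,\epsilon$ that attains $\E\Gc(\hat x)\le6\epsilon$ with $O(\epsilon^{-2}\log^2(1/\epsilon))$ expected RLO calls. As $\epsilon\to0$, its expected number of SFO calls is $O(\epsilon^{-3-1/q}\log^2(1/\epsilon))$ for every $q$ with $L_q<\infty$. Under \eqref{eq:analytic} it is $O(\epsilon^{-3}\log^2(1/\epsilon))$.
\end{cor}
\begin{proof}
Let $\epsilon\le\min\{\Delta,1/2\}$ and $p=\lceil\log(1/\epsilon)\rceil$. In round $j=0,1,\dots$, run \cheb from $x_0$ with $h=2^{-j}$ and with $\eta,B,K$ as in Theorem~\ref{thm:main}. Estimate the gap of its output $\hat x_j$ using the average of $2^jB$ new gradients and one RLO call. Return $\hat x_j$ if this estimate $\hat\Gc_j\ge0$ is at most $5\epsilon$.

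Given that round $j$ is reached,
\[
\E|\hat\Gc_j-\Gc(\hat x_j)|\le D\sigma/\sqrt{2^jB}\le2^{-j/2}\epsilon/8 .
\]
These bounds sum to less than $\epsilon$, so the returned point has expected gap at most $6\epsilon$.

Let $j^*$ be the first round in which \eqref{eq:adm} holds. It then holds in all later rounds. In each of them $\E\hat\Gc_j\le9\epsilon/8$, so by Markov's inequality the search continues with probability less than $1/4$. Round $j$ costs $O(p^22^j\epsilon^{-3})$ SFO calls and $O(p^22^j\epsilon^{-1}+\epsilon^{-2})$ RLO calls. The expected totals are thus
\[
O(p^22^{j^*}\epsilon^{-3})\qquad\text{and}\qquad O\bigl(p^22^{j^*}\epsilon^{-1}+(j^*+1)\epsilon^{-2}\bigr).
\]
If $L_q<\infty$ and $\epsilon$ is small enough that $p\ge q$, then $2^{j^*}=O(\epsilon^{-1/q})$. This always applies with $q=1$. Under \eqref{eq:analytic}, any $h\le R/(e^2D)$ gives $\tau\le A\epsilon^2$, so $j^*=O(1)$.
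\end{proof}

\subsection{Finite sums}
Here $\sigma^2$ bounds the variance of a uniformly chosen component gradient. The component gradients need not be Lipschitz.

\begin{cor}\label{cor:sum}
If $L_p<\infty$, one can attain $\E\Gc(\hat x)\le\epsilon$ with $O(\epsilon^{-2})$ RLO calls and
$O\bigl(\min\{m,\epsilon^{-2}\}^{1/2+1/(2p)}\epsilon^{-2}\bigr)$ IFO calls.
\end{cor}
\begin{proof}
For $m>\epsilon^{-2}$, use Corollary~\ref{cor:rates}. Otherwise, take
\[
h=m^{-1/(2p)}\ge\epsilon,\qquad\eta=c\epsilon,\qquad B=\lceil\sqrt m/\epsilon\rceil,
\]
with a constant $c\le p^{-2}$. Every $n=\lceil h\sqrt m\rceil\le2h\sqrt m$ iterations, starting at $k=0$, replace $g_k$ by the exact gradient. Note that $n\beta\le2cp^2\sqrt m\,\epsilon$. Both errors in \eqref{eq:rec} restart from zero, so
\[
\E\norm{e_k'}^2\le\frac{n\beta\sigma^2}{B}\le2cp^2\sigma^2\epsilon^2,\qquad
\norm{e_k''}\le4n\beta\tau\le\frac{8cp^2L_pD^p}{p!}\,\epsilon .
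\]
For small enough $c$, inequality \eqref{eq:descent} follows as before, and $O(\epsilon^{-2})$ iterations suffice. The initial gradient costs $m\le\epsilon^{-2}$ calls. After that, the amortized cost per iteration is $m/n+9\beta B+p=O(\sqrt m/h)$.
\end{proof}

\noindent For $p\ge4$ this improves the bound $O(m+m^{2/3}\epsilon^{-2})$ of \cite[Corollary~3.11]{WS}, which assumes smooth components. In Euclidean space, smooth components are known to allow $O(m+\sqrt m\,\epsilon^{-2})$~\cite{YSC,Shen}.

\section{Lower bounds}
In this section an algorithm may be randomized, knows $\Mc$ and $\Xc$, and returns a point $\hat x\in\Xc$. Only SFO calls are counted. We fix $p\ge1$ and $0<\epsilon\le10^{-p}$, and put
\[
r=\epsilon^{1/p}\le1/10 .
\]
The positive constants $c,C$ depend only on $p$ and may change from line to line. Both proofs use a standard change of measure.

\begin{lem}[Searching in Gaussian noise]\label{lem:gauss}
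Let $u$ be a random parameter. An algorithm makes $n$ adaptive queries, and the answer at $x$ is $\mu_u(x)$ plus a fresh standard Gaussian vector. Suppose that $\norm{\mu_u(x)-\mu(x)}^2\le a$ for all $u,x$, where $\mu$ does not depend on $u$. Let $A_u$ be sets with $\Pr(x\in A_u)\le\pi_0$ for each fixed $x$. Then some query or the output lies in $A_u$ with probability at most $\sqrt{(n+1)\pi_0e^{na}}$.
\end{lem}
\begin{proof}
Let $\mathbb Q$ be the joint law of $u$ and the run when $\mu_u$ is replaced by $\mu$. Under $\mathbb Q$ the run is independent of $u$, so the event has probability at most $(n+1)\pi_0$. The density of the true law with respect to $\mathbb Q$ is a product of $n$ Gaussian likelihood ratios. Given $u$ and the past, each has second moment $\exp\norm{\mu_u(x)-\mu(x)}^2\le e^a$. The density therefore has second moment at most $e^{na}$. Apply the Cauchy--Schwarz inequality.
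\end{proof}

\subsection{Nonconvex objectives}
\begin{theorem}\label{thm:lower}
There are a Hadamard manifold and a compact g-convex set $\Xc$ in it, of diameter at most $11$, with the following property. For every algorithm making at most $c\epsilon^{-3-1/p}$ SFO calls, there is a problem \eqref{eq:prob} on which $\E\Gc(\hat x)\ge c\epsilon$, and whose samples satisfy
\[
\norm{\nabla^k\phi(\cdot,\xi)}\le C\quad\text{on }\Xc,\qquad\text{for all }\xi\text{ and }0\le k\le p+1 .
\]
\end{theorem}

\noindent In particular, $\Delta,\sigma,L_1,\dots,L_p$ are bounded independently of $\epsilon$. We first construct a hard function on a large Euclidean set. We then place this set in a manifold where its diameter is bounded.

\paragraph{The Euclidean function.}
Let $T=\lceil1/(\epsilon r)\rceil\le2\epsilon^{-2}$. For integers $d,J$ to be chosen later, let
\[
\Cc=\bigl\{x=(x^0,\dots,x^T):\ x^0\in\R^d,\ \norm{x^0}\le1,\quad x^i\in\R_{\ge0}^J,\ \norm{x^i}_1\le1\ \ (1\le i\le T)\bigr\}.
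\]
Its diameter is at most $\sqrt{4+2T}\le3/\epsilon$. The hidden parameters are unit vectors $u_1,\dots,u_{T+1}\in\R^d$ and indices $v_1,\dots,v_T\in\{1,\dots,J\}$. Call them \emph{regular} if $\norm{u_i-u_j}\ge1$ for $i\ne j$ and $\norm{\sum_ia_iu_i}\le2\norm a$ for all $a\in\R^{T+1}$. We use the scaled variables
\[
y=x^0/r,\qquad z_i=x^i_{v_i}/r\quad(1\le i\le T),\qquad z_{T+1}=0 .
\]
Fix a smooth nondecreasing function $S$ with $S=0$ on $(-\infty,0]$ and $S=1$ on $[1,\infty)$. Define
\begin{gather*}
E(t)=S(t-1),\qquad P(t)=\int_0^t\bigl(1-S(t'-3)\bigr)dt',\qquad\psi(y)=\sqrt{1+\norm y^2},\\
b(y)=1-S\Bigl(\frac{16\norm y^2-1}3\Bigr),\qquad U(z)=u_1+\sum_{i=1}^TS(z_i-2)(u_{i+1}-u_i).
\end{gather*}
Thus $P(t)=t$ on $[0,3]$ and $0\le P\le4$ on $[0,\infty)$. The bump $b$ equals $1$ for $\norm y\le1/4$ and $0$ for $\norm y\ge1/2$. Let $\Lambda=2\norm{S'}_\infty+1$, and fix an absolute constant $\delta\in(0,1]$ with $4\delta\norm{\nabla b}_\infty\le1/20$. Set $f(x)=\epsilon rF(y,z)$, where
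\[
F(y,z)=\psi(y-U(z))-\delta\sum_{i=1}^Tb(y-u_i)P(z_i)-\Lambda\sum_{i=1}^T\bigl(E(z_i)+E(z_{i+1})\bigr)P(z_i).
\]
The first term pulls $y$ towards the current target $u_i$. Once $y$ arrives, the second term reveals the index $v_i$. Raising $z_i$ then moves the target to $u_{i+1}$.

\begin{lem}[Smoothness and descent directions]\label{lem:chain}
For regular parameters, $\norm{\nabla^kf}\le C$ on $\Cc$ for $0\le k\le p+1$. If $x\in\Cc$ has $z_T\le1$, then there is $x'\in\Cc$ with $\norm{x'-x}\le2$ and $\ip{\nabla f(x)}{x'-x}\le-c\epsilon$.
\end{lem}
\begin{proof}
The derivatives of $\psi$ of positive order are bounded independently of $d$. The $k$-th derivative of $U$ has norm at most $4\norm{S^{(k)}}_\infty$, by regularity. So the first term of $F$ has bounded derivatives of orders $1,\dots,p+1$. So does the second term, because the open balls of radius $1/2$ around the $u_i$ are disjoint. In the third term, each summand involves at most two variables, and each variable occurs in at most two summands. By Cauchy--Schwarz, its derivatives of order at least two are bounded independently of $T$. For $x\in\Cc$ we obtain
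\[
|F|\le CT,\qquad\norm{\nabla F}\le C\sqrt T,\qquad\norm{\nabla^kF}\le C\quad(2\le k\le p+1).
\]
Since $\norm{\nabla^kf}=\epsilon r^{1-k}\norm{\nabla^kF}$, the first claim follows.

The derivative of $\psi(y-U(z))$ in $z_i$ has absolute value at most $2S'(z_i-2)\le2\norm{S'}_\infty E(z_i)$. All other contributions to $\partial_{z_i}F$ are nonpositive. Hence
\begin{equation}\label{eq:push}
z_i<3\quad\Longrightarrow\quad\partial_{z_i}F\le-\delta b(y-u_i)-E(z_i)-E(z_{i+1}).
\end{equation}

\emph{Case 1: some $i\le T$ has $z_i<3$ and, in addition, $z_i\ge2$, $z_{i+1}\ge2$ or $\norm{y-u_i}\le1/4$.} Then $\partial_{z_i}F\le-\delta$ by \eqref{eq:push}. Let $x'$ be $x$ with $x^i$ replaced by the $v_i$-th basis vector. This raises $x^i_{v_i}$ by at least $1-3r\ge0.7$, so $\ip{\nabla f(x)}{x'-x}\le-0.7\delta\epsilon$.

\emph{Case 2: there is no such index.} Let $i\le T$ be the first index with $z_i<3$. By induction, $z_j<2$ for all $j\ge i$. Hence $U(z)=u_i$. Also $\norm{y-u_i}>1/4$. With $\mathsf n=(y-u_i)/\norm{y-u_i}$, we get
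\[
\nabla_yF=\lambda\mathsf n+e,\qquad\lambda\ge1/\sqrt{17},\qquad\norm e\le1/20 .
\]
Let $x'$ be $x$ with $x^0$ replaced by $-\mathsf n$. Since $\ip{\mathsf n}{x^0}\ge r\ip{\mathsf n}{u_i}\ge-r$,
\[
\ip{\nabla f(x)}{x'-x}\le-\epsilon\Bigl(\frac{1-r}{\sqrt{17}}-\frac2{20}\Bigr)\le-\frac\epsilon{10}.\qedhere
\]
\end{proof}

\paragraph{The noise.}
Let $\xi^0\sim N(0,I_d/d)$ and, independently, $\xi'=(\xi_*,\xi^1,\dots,\xi^T)\sim N(0,\varsigma^2I_{1+TJ})$. Define the random affine function
\[
\tilde\nu(x)=\xi_*+\sum_{i=0}^T\ip{\xi^i}{x^i}.
\]
Put $\nu=\tilde\nu$ if $\norm{\xi^0}\le2$ and $\norm{\xi'}\le1/T$, and $\nu=0$ otherwise. By symmetry, $\E\nu=0$. On $\Cc$ we have $|\nu|\le4$ and $\norm{\nabla\nu}\le3$.

\begin{lem}[Cost of traversing the chain]\label{lem:info}
Let $n=\lfloor1/(16\epsilon^2)\rfloor$. There are $J,\varsigma,d$ with the following property. Suppose an algorithm makes fewer than $nT$ queries in $\Cc$, each returning the value and gradient of $f+\nu$ with fresh noise. Then, for some regular parameters, its output in $\Cc$ has $z_T\le1$ with probability at least $1/2$.
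\end{lem}
\begin{proof}
Draw all $u_i$ and $v_i$ independently and uniformly. We first use the noise $\tilde\nu$. After padding, we may treat the output as query number $nT$. Divide the queries into $T$ consecutive phases of length $n$.

Let $f_i$ be obtained by setting $z_i=\dots=z_T=0$ in the formula for $f$. Since $P(0)=0$, it depends only on $u_1,\dots,u_i$ and $v_1,\dots,v_{i-1}$. It depends on $u_i$ only through $U$. Call a query in phase $i$ \emph{harmless} if
\[
z_j\le1\quad\text{and}\quad\norm{y-u_j}\ge1/2\qquad\text{for all }i\le j\le T .
\]
At a harmless query, $f$ and $f_i$ have the same value and gradient. Consider the modified run in which phase $i$ is answered using $f_i$, with the same randomness. If all its queries are harmless, it coincides with the true run, and the output has $z_T\le1$. We bound the probability that some query of the modified run is not harmless.

A query in phase $i$ is independent of $v_j$ for $j\ge i$ and of $u_j$ for $j>i$. At most $1/r$ entries of $x^j$ exceed $r$, so $\Pr(z_j>1)\le1/(rJ)$. Next, $\norm{y-u}<1/2$ forces $y\ne0$ and $\ip u{y/\norm y}>\sqrt3/2$. For fixed $y$ and uniform $u$, this has probability at most $e^{-3d/8}$, by the standard bound $e^{-dt^2/2}$ on the measure of a cap $\{u:\ip ue\ge t\}$ with $\norm e=1$.

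It remains to treat $u_i$ in phase $i$. Condition on the other parameters and on the earlier phases, which are independent of $u_i$. An answer at $x$ is equivalent to the vector
\[
\bigl(f_i(x)-\ip{\nabla f_i(x)}x,\ \nabla f_i(x)\bigr)+(\xi_*,\xi^0,\dots,\xi^T).
\]
Replace $u_i$ by $0$ in $f_i$. Since $\norm{\nabla\psi}\le1$, the block $\nabla_{x^0}f_i$ changes by at most $2\epsilon$. The remaining entries change by a vector of norm at most some $M$ that does not depend on $d$. After normalizing the noise, Lemma~\ref{lem:gauss} applies with $a=4\epsilon^2d+M^2/\varsigma^2$ and $\pi_0=e^{-3d/8}$. Note that $4n\epsilon^2\le1/4$.

Altogether, the probability of a query that is not harmless is at most
\[
nT^2\Bigl(\frac1{rJ}+e^{-3d/8}\Bigr)+T\sqrt{n+1}\,\exp\Bigl(-\frac d{16}+\frac{nM^2}{2\varsigma^2}\Bigr).
\]
First choose $J$ with $nT^2/(rJ)\le1/8$. Then choose $\varsigma>0$ with $nT\Pr(\norm{\xi'}>1/T)\le1/8$. Finally let $d\to\infty$. The other terms in the display tend to zero. So do $nT\Pr(\norm{\xi^0}>2)$ and the probability of irregular parameters, the latter because the Gram matrix of the $u_i$ tends to the identity in probability.

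For large $d$, then, with probability at least $1/2$ the parameters are regular, $\nu=\tilde\nu$ at every call, and the output has $z_T\le1$. None of these choices depends on the algorithm. Averaging over the parameters completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The manifold.} Let $N=d+TJ$. Give $\Mc=\R\times\R^N$ the metric
\[
ds^2+w(s)^2\norm{dx}^2,\qquad w(s)=(s^2+r^2)^{p/2}.
\]
It is complete because $w\ge\epsilon$. Its sectional curvatures are convex combinations of $-w''/w$ and $-(w'/w)^2$~\cite{BO}. Since $w$ is convex, $\Mc$ is a Hadamard manifold. The geodesic equations are
\begin{equation}\label{eq:geo}
\ddot s=w(s)w'(s)\norm{\dot x}^2,\qquad w(s)^2\dot x=\text{constant}.
\end{equation}
So $x$ moves monotonically along a line, while $s$ is convex where it is positive and concave where it is negative. It follows that $\Xc=[0,4]\times\Cc$ is g-convex. Paths through the level $s=0$ show that its diameter is at most $8+\epsilon\operatorname{diam}\Cc\le11$.

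\emph{The objective.} Let $\chi(s)=S(2s-1)$ and $H(s)=\kappa\int_0^s(t-2)w(t)\,dt$. Define
\[
\phi((s,x),\xi)=H(s)+\chi(s)\bigl(f(x)+\nu(x)\bigr),\qquad\text{so that}\qquad\Phi=H+\chi f .
\]
Here $\kappa\ge2$ is a constant, depending only on $p$, such that $|\chi'f|\le\kappa w/2$ on $\Xc$ for all regular parameters. It exists because $|f|\le C$ and $w\ge2^{-p}$ on the support of $\chi'$.

\emph{Smoothness.} In the orthonormal frame $(\partial_s,w^{-1}\partial_1,\dots,w^{-1}\partial_N)$, a vector field with constant coefficients $a=(a_0,\bar a)$ acts on functions as $a_0\partial_s+w^{-1}\ip{\bar a}{\nabla_x}$. For two such fields,
\[
\nabla_aa'=\frac{w'}w\bigl(-\ip{\bar a}{\bar a'},\ a_0'\bar a\bigr),
\]
and the bilinear map in parentheses has norm at most one. We compute covariant derivatives by repeated use of the product rule.

First, $\nabla^k(\chi\cdot(f+\nu))$ is a sum of at most $C$ terms for $k\le p+1$. Each is a product of derivatives of $\chi$, $1/w$ and $w'/w$, times a tensor whose norm is at most that of a Euclidean derivative of $f+\nu$. All orders of differentiation lie between $0$ and $k$. The terms vanish for $s\le1/2$. For $1/2\le s\le4$ they are bounded by $C$, by Lemma~\ref{lem:chain}.

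Second, for $1\le k\le p+1$, the tensor $\nabla^kH$ is a sum of at most $C$ tensors of norm at most one, with coefficients
\[
H^{(j)}\prod\nolimits_l(w'/w)^{(j_l)},\qquad j\ge1,\quad j+\sum\nolimits_l(j_l+1)=k .
\]
Let $\varrho=\sqrt{s^2+r^2}\le5$. Since $w$ is homogeneous of degree $p$ in $(s,r)$, we have $|H^{(j)}|\le C\varrho^{p+1-j}$ and $|(w'/w)^{(j_l)}|\le C\varrho^{-1-j_l}$. Thus $\norm{\nabla^kH}\le C\varrho^{p+1-k}\le C$. Also $|H|\le C$. This proves the bounds on the samples.

\emph{The gap.} We claim that $\Gc(s,x)\ge c\epsilon$ whenever $z_T\le1$. Lines in the $s$-direction are geodesics. If $s\le1$, then $\partial_s\Phi\le-\kappa w/2\le-\epsilon$, and the point $(s+1,x)$ proves the claim. If $s\ge3$, then $\partial_s\Phi\ge1$, and we use $(s-1,x)$.

If $1\le s\le3$, take $x'$ from Lemma~\ref{lem:chain} and put $\theta=\frac1210^{-p/2}$. Follow for unit time the geodesic with $\dot s(0)=0$ and $\dot x(0)=\theta(x'-x)$. Its length is at most $2\theta w(3)\le1$. By \eqref{eq:geo}, $s$ does not decrease and $\norm{\dot x}$ does not increase along it. It therefore stays in $[1,4]\times[x,x']\subseteq\Xc$. Its endpoint shows that
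\[
\Gc(s,x)\ge-\theta\ip{\nabla f(x)}{x'-x}\ge c\epsilon .
\]

\emph{Conclusion.} An SFO call at $(s,x)$ can be simulated from the value and gradient of $f+\nu$ at $x$. By Lemma~\ref{lem:info}, fewer than $nT$ calls leave $z_T\le1$ with probability at least $1/2$, for some regular parameters. Since $nT-1\ge c\epsilon^{-3-1/p}$, the theorem follows.
\end{proof}

\subsection{Geodesically convex objectives}
\begin{theorem}\label{thm:lowerconvex}
Let $\Xc$ be a closed ball of radius one in the hyperbolic plane of curvature $-r^{-2}$. For every algorithm making at most $\epsilon^{-2-1/p}/40$ SFO calls, there is a g-convex problem with $\Delta,\sigma,L_1,\dots,L_p\le C$ on which $\E\Phi(\hat x)-\Phi^*\ge\epsilon/8$.
\end{theorem}
\begin{proof}
Let $o$ be the center of $\Xc$, and draw $u$ uniformly from the boundary circle. Define
\[
\Phi_u=\epsilon r\lambda,\qquad\lambda(x)=\log\cosh\bigl(\operatorname{dist}(x,u)/r\bigr).
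\]
Writing $\mathfrak g$ for the metric, the function $e^\lambda$ is smooth with Hessian $r^{-2}e^\lambda\mathfrak g$. Hence
\[
\nabla^2\lambda=r^{-2}\mathfrak g-d\lambda\otimes d\lambda,\qquad\norm{d\lambda}\le1/r .
\]
So $\Phi_u$ is g-convex. Differentiating this identity gives $\norm{\nabla^k\lambda}\le Cr^{-k}$ by induction, and therefore $\norm{\nabla^k\Phi_u}\le C$, for $1\le k\le p+1$. On $\Xc$ we also have $\norm{\grad\Phi_u}\le\epsilon$ and $0=\Phi^*\le\Phi_u\le2\epsilon$.

By Nash's theorem~\cite{Nash}, every smooth Riemannian manifold has a smooth isometric embedding into some Euclidean space. Let $\iota$ be such an embedding with $\iota(o)=0$, so that $\norm\iota\le1$ on $\Xc$. Use the samples
\[
\phi(x,\xi)=\Phi_u(x)+\xi_*+\ip{\bar\xi}{\iota(x)},\qquad\xi=(\xi_*,\bar\xi)\text{ standard Gaussian}.
\]
Then $\sigma^2=2$. With $a=d\iota_x(\grad\Phi_u(x))$, put $\mu_u(x)=(\Phi_u(x)-\ip a{\iota(x)},\,a)$. The SFO answer can be computed from $(\alpha_*,\bar\alpha)=\mu_u(x)+\xi$: the value is $\alpha_*+\ip{\bar\alpha}{\iota(x)}$ and the gradient is $(d\iota_x)^\top\bar\alpha$. Moreover, $\norm{\mu_u(x)}^2\le10\epsilon^2$.

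Fix $x$. Two boundary points within distance $1/2$ of $x$ are within distance $1$ of each other. By hyperbolic trigonometry, the angle $\vartheta$ between them at $o$ satisfies
\[
\frac\vartheta\pi\le\sin\frac\vartheta2\le\frac{\sinh(1/(2r))}{\sinh(1/r)}\le e^{-1/(2r)} .
\]
Thus $\Pr(\operatorname{dist}(x,u)\le1/2)\le e^{-1/(2r)}$. Apply the proof of Lemma~\ref{lem:gauss} with $\mu=0$ to the output alone, which removes the factor $n+1$. For $n\le1/(40r\epsilon^2)$ it gives
\[
\Pr\bigl(\operatorname{dist}(\hat x,u)\le1/2\bigr)\le\bigl(e^{-1/(2r)}e^{10n\epsilon^2}\bigr)^{1/2}\le e^{-1/(8r)}\le\tfrac12 .
\]
Otherwise $\Phi_u(\hat x)\ge\epsilon(\frac12-r\log2)\ge\epsilon/4$. Averaging over $u$ finishes the proof.
\end{proof}

\section{Discussion}
With one feasible gradient per sample, the optimal complexity free of dimension and curvature is $\Theta(\epsilon^{-3-1/p})$ for the Frank--Wolfe gap and $\Theta(\epsilon^{-2-1/p})$ for g-convex minimization. A projection-free method attains both rates. In the second rate, the factor $\epsilon^{-1/p}$ is due to curvature, since $O(\epsilon^{-2})$ is attainable in Euclidean space~\cite{LZ}.

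The results have limits. When samples are smooth and can be evaluated twice, the $O(\epsilon^{-3})$ bound of \spiderfw remains smaller than ours. The manifolds in our lower bounds depend on $\epsilon$, so faster rates with geometry-dependent constants are not excluded. As in~\cite{WS}, the RLO is counted as an oracle, although it is a nonconvex problem in general. Finally, we do not know the optimal complexity for analytic problems. Our factor $\log^2(1/\epsilon)$ comes from differentiating a polynomial near the end of an interval, which we do because the geodesic may leave $\Xc$ when extended backwards.

\end{document}
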